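# Cut-and-Play with Anchors: A Smoothed Analysis of Nash Equilibria in Games of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games with separable payoffs and compact, possibly nonconvex, strategy sets, after the linear costs receive Gaussian noise of standard deviation $\sigma$. Suppose the game fails to be monotone in at most $k$ directions, and let $D$ measure the range of its nonmonotone part. We prove that the expected number of equilibria, counted by their mean strategies, is at most $(1+D/\sigma)^k$. A variant of the Cut-and-Play algorithm, which also solves one monotone game per step, reaches an $\varepsilon$-equilibrium in an expected number of steps that is logarithmic in $1/\varepsilon$ and, for fixed $k$, polynomial in $D/\sigma$. Neither result needs polyhedral convex hulls. For bilinear payoffs and rational polyhedral hulls, we compute *all* equilibria *exactly*. For fixed $k$, and noise given to polynomially many bits, the expected time and number of best-response computations are polynomial in the input size and $D/\sigma$. In particular, bimatrix games of fixed rank, which are PPAD-hard in the worst case, have polynomial smoothed complexity under Gaussian perturbations that preserve the sum of the payoff matrices.

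## 1 Introduction

When the players of a game solve integer or bilevel programs, even one best response is expensive. The natural measure of an equilibrium algorithm is then the number of such problems that it solves. For a single decision maker this number is well understood, because optimization and separation are polynomially equivalent [14]. For games, much less is known.

Carvalho, Dragotto, Lodi and Sankaranarayanan [6] brought cutting planes to this setting. Their Cut-and-Play (CnP) algorithm solves a game over outer approximations of the players' convex hulls, cuts off the solution if it is infeasible, and repeats. It performs well in their experiments, but its theory leaves three questions open. The convergence proof may have to recover the hulls entirely, so it gives no useful bound on the number of steps. It requires polyhedral hulls, an assumption that the authors propose removing. Finally, CnP selects among equilibria only heuristically, because a relaxed game may lose equilibria of the original one.

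Worst-case analysis offers little hope. Finding an exact equilibrium of a bimatrix game is PPAD-hard even when the sum of the payoff matrices has rank three [17], and rank one already allows exponentially many equilibria [1]. Randomly perturbing a general bimatrix game does not remove the hardness either [4, 8]. We show that low rank and random perturbation, each insufficient alone, suffice together.

**Our Contributions.** We assume compact strategy sets and Gaussian noise of standard deviation $\sigma$ on the linear costs. The *nonmonotone rank* $k$ counts the directions in which the game fails to be monotone. For a bimatrix game $(A,B)$ it is at most $\operatorname{rank}(A+B)$. The scale $D$ bounds the range of the nonmonotone part of the marginal costs. Section 3 defines both.

(i.) The expected number of equilibria, counted by their means, is at most $(1+D/\sigma)^k$ (Theorem 1). This holds for any number of players and variables and for arbitrary compact strategy sets. The exponent is optimal.

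(ii.) With a new choice of cuts, CnP finds an $\varepsilon$-equilibrium in $O\big(11^k(1+D/\sigma)^k\log(1/\varepsilon)\big)$ expected steps, whichever equilibria of the approximate games it is given (Theorem 2). Each step adds one cut per player, obtained from a monotone game. The hulls need not be polyhedral.

(iii.) For bilinear payoffs and rational polyhedral hulls, we compute the exact set of equilibria, and one of maximum welfare, from best responses alone (Theorem 3). With noise given to polynomially many bits, the expected time is $36^k(1+D/\sigma)^k$ times a polynomial, counting a best response as one operation.

(iv.) We apply this result to bounded integer programming games (Corollary 1). We also deduce that bimatrix games of any fixed rank have polynomial smoothed complexity under entrywise Gaussian perturbations that preserve $A+B$ (Corollary 2).

**Outline.** Section 2 reviews earlier work, and Section 3 states the model. Section 4 introduces anchored games and proves (i.) and (ii.). Section 5 proves (iii.), Section 6 gives the applications, and Section 7 concludes. Three technical proofs are in the appendices.

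## 2 Literature Review

**Nonconvex Games.** Mixed equilibria of integer and bilevel games can be computed by inner approximation [5, 7] or outer approximation [6]. Crönert and Minner [9] enumerate and select equilibria of finite games. Dragotto and Scatamacchia [11] and Duguet et al. [12] develop cutting-plane methods for pure equilibria. To our knowledge, none of these methods has a polynomial bound on its number of steps for a PPAD-hard class of games, even after perturbation. We take the convex reformulation, the main loop and the value cuts from [6].

**Games of Fixed Rank.** Kannan and Theobald [15] introduced the rank hierarchy and computed $\varepsilon$-equilibria for fixed rank in time polynomial in $1/\varepsilon$. Garg, Jiang and Mehta [13] extended this to bilinear games over explicitly described polytopes. One exact equilibrium can be found in polynomial time for rank one [1, 13], whereas rank three is PPAD-hard [17]. After perturbation, we obtain logarithmic dependence on $1/\varepsilon$, and all exact equilibria, for every fixed rank.

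**Smoothed Analysis.** The framework is due to Spielman and Teng [20]. Positive results are known for binary optimization [3], low-rank quasi-concave minimization [16], and gradient methods in zero-sum games [2]. For general bimatrix games, the results of Chen, Deng and Teng [8] and Boodaghians et al. [4] are negative.

**Techniques.** Lemma 1 adapts Minty's correspondence between monotone and nonexpansive maps [18] to a subspace. Subdividing a low-dimensional nonconvex subspace appears in [15, 21], and probabilistic analyses of subdivision appear in [10]. We also use the Wills functional [22] and Robinson's normal map [19]. Our main new step is Lemma 2, a volume estimate that holds at every scale and for all compact strategy sets.

## 3 The Problem and Our Assumptions

Norms are Euclidean unless marked otherwise, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

### 3.1 Separable-Payoff Games

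**Definition 1 (Separable-Payoff Game [6]).** In a *separable-payoff game* (SPG), each player $i=1,\dots,n$ solves
$$\min\big\{(c^i+g^i(x^{-i}))^\top x^i:\ x^i\in\mathcal X^i\big\},\qquad \mathcal X^i\subseteq\mathbb R^{m_i},$$
where $g^i$ is affine in each opponent's variables separately. Write $m=\sum_i m_i$, $c=(c^1,\dots,c^n)$ and $g=(g^1,\dots,g^n)$. The game is *reciprocally bilinear* (an RBG) if $g(x)=Mx$ for a matrix $M$.

We assume that every $\mathcal X^i$ is nonempty and compact. Put $K^i=\operatorname{conv}\mathcal X^i$ and $K=\prod_iK^i$.

Players randomize independently, so expected costs depend only on the means of the mixed strategies. If these means form $x\in K$, the sum of the players' regrets is
$$\operatorname{gap}(x)=\max_{x'\in K}\,(c+g(x))^\top(x-x').$$
This is the convex reformulation of [6, Theorem 1]. We call $x\in K$ an *equilibrium* if $\operatorname{gap}(x)=0$, and an *$\varepsilon$-equilibrium* if $\operatorname{gap}(x)\le\varepsilon$. Thus we identify mixed equilibria that have the same means.

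Replacing $K$ by a product $O$ of compact convex sets defines the *game over $O$*. It has an equilibrium by Brouwer's theorem. We fix an initial relaxation $O_0\supseteq K$, which is a product of polytopes.

### 3.2 Nonmonotone Rank

**Definition 2 (Correction).** A matrix $U\in\mathbb R^{m\times k}$ of rank $k\ge1$ is a *correction* for the game if
$$(g(x)-g(x'))^\top(x-x')\ \ge\ -\|U^\top(x-x')\|^2\qquad\text{for all }x,x'\in O_0. \tag{1}$$
We then say that the game has *nonmonotone rank at most $k$*, and we set $D_U=\operatorname{diam}(UU^\top K)$.

Every SPG has a correction, namely a large multiple of the identity, but often $k$ is far smaller than $m$.

For an RBG, let $S=(M+M^\top)/2$, and let $S=S_+-S_-$ be its decomposition into positive and negative parts. Any full-rank factorization $S_-=UU^\top$ gives a correction. Hence $k$ can be taken to be the number of negative eigenvalues of $S$, and then
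$$D_U\le D_S:=\operatorname{diam}(SK).$$
If $S_-=0$, any short column is a correction. Pairwise zero-sum interactions cancel in $S$, so they affect neither $k$ nor $D_S$.

The scale $D$ of the introduction is $D_U$ in Theorems 1 and 2, and $D_S$ in Theorem 3.

### 3.3 Random Costs

An adversary chooses the strategy sets, the map $g$ and a vector $c_0$. The cost vector is then
$$c=c_0+\sigma\gamma,\qquad \gamma\sim\mathcal N(0,I_m). \tag{2}$$

Given a correction $U$, let $E$ be its range and let $Z=(2/\sigma)\,UU^\top K\subseteq E$. Our bounds involve the quantity
$$W=(2\pi)^{-k/2}\int_E e^{-\operatorname{dist}(e,Z)^2/2}\,de,$$
which is the Wills functional of $Z/\sqrt{2\pi}$ [22]. The set $Z$ lies in a cube of $E$ with side $2D_U/\sigma$. The integral for a cube factors, so
$$W\le\Big(1+\frac{2D_U}{\sigma\sqrt{2\pi}}\Big)^k\le\Big(1+\frac{D_U}{\sigma}\Big)^k. \tag{3}$$

## 4 Algorithmic Scheme

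In optimization, a relaxation gives a bound that rules out part of the search space. A relaxed game gives no such information [6, Example 1]. We recover it by charging all players a common penalty.

### 4.1 Anchored Games

**Definition 3 (Anchored Game).** Let $O$ be a product of compact convex sets with $K\subseteq O\subseteq O_0$, and let $w\in\mathbb R^k$. In the game over $O$ *anchored at $w$*, every player pays the additional cost $\|U^\top x-w\|^2$. Its vector of marginal costs is
$$q_w(x)=c+g(x)+2U(U^\top x-w).$$
A point $x\in O$ is an *$\eta$-solution* if $q_w(x)^\top(x-x')\le\eta$ for all $x'\in O$. It is a *solution* if $\eta=0$.

Solutions exist by Brouwer's theorem. By (1), the map $q_w$ is monotone.

**Lemma 1.** *The residual $r_O(w)=U^\top x-w$ is the same for all solutions $x$ of the game over $O$ anchored at $w$. Moreover:*

*(i.) The map $r_O$ is $1$-Lipschitz. Its zeros are exactly the vectors $U^\top x$, where $x$ is an equilibrium of the game over $O$.*

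*(ii.) Every $\eta$-solution $x$ satisfies $\|U^\top x-w-r_O(w)\|\le\sqrt\eta$.*

*(iii.) Every $\eta$-solution $x$ over $K$ satisfies $\operatorname{gap}(x)\le\eta+2\|U^\top x-w\|\operatorname{diam}(U^\top K)$.*

*Proof.* Let $x$ be an $\eta$-solution at $w$, and let $x'$ be a solution at $w'$. Put $y=U^\top(x-x')$ and $d=w-w'$. Adding the two defining inequalities and using (1) gives
$$\eta\ \ge\ (q_w(x)-q_{w'}(x'))^\top(x-x')\ \ge\ \|y\|^2-2d^\top y\ =\ \|y-d\|^2-\|d\|^2 .$$
Taking $d=0$ shows that $r_O$ is well defined and proves (ii.). Taking $\eta=0$ proves the Lipschitz bound.

The description of the zeros holds because $q_w(x)=c+g(x)$ whenever $U^\top x=w$. Statement (iii.) follows from the identity
$$(c+g(x))^\top(x-x')=q_w(x)^\top(x-x')-2(U^\top x-w)^\top U^\top(x-x').\qquad\square$$

We write $r=r_K$. By uniqueness and compactness, $r$ is jointly continuous in $w$ and $c$.

One anchored game therefore excludes an open ball of radius $\|r(w)\|$ around $w$. The search is difficult only where the residual is small. The next lemma shows that this region is small on average, at every scale.

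**Lemma 2.** *Under (2), for every $h>0$,*
$$\mathbb E\,\operatorname{vol}\{w\in\mathbb R^k:\|r(w)\|\le h\}\ \le\ W\,\omega_kh^k .$$

*Proof.* Write $c=c'-2U\xi$, where $-2U\xi$ is the component of $\sigma\gamma$ in $E$. Then $c'$ and $\xi$ are independent, and $2U\xi/\sigma$ is a standard Gaussian vector of $E$. Let $\varphi$ be the density of $\xi$.

Condition on $c'$. Let $r'$ be the residual for the cost vector $c'$, and put $T(v)=v+r'(v)$, which lies in $U^\top K$. The game with cost $c$ anchored at $w$ has the same marginal costs as the game with cost $c'$ anchored at $w+\xi$. Hence
$$r(w)=r'(w+\xi)+\xi. \tag{4}$$
Substitute $v=w+\xi$ and apply Tonelli's theorem. The conditional expectation of the volume is
$$\int_{\mathbb R^k}\Pr\big(\|r'(v)+\xi\|\le h\big)\,dv=\int_{\|e\|\le h}\int_{\mathbb R^k}\varphi\big(e+v-T(v)\big)\,dv\,de .$$
For each $e$, the inner integral is at most $\int_{\mathbb R^k}\max_{y\in U^\top K}\varphi(v-y)\,dv$. The change of variables $v\mapsto2Uv/\sigma$ turns this last integral into $W$. $\square$

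### 4.2 The Number of Equilibria

**Theorem 1.** *Consider an SPG with compact strategy sets, a correction $U$ of rank $k$, and costs drawn from (2). Its expected number of equilibria is at most $W\le(1+D_U/\sigma)^k$.*

*Proof.* Suppose $r$ has at least $J$ zeros. For small $h$, the balls of radius $h$ around them are disjoint, and by Lemma 1 they lie in $\{\|r\|\le h\}$. The number of zeros is therefore at most
$$\liminf_{h\to0}\ \frac{\operatorname{vol}\{\|r\|\le h\}}{\omega_kh^k}.$$
By Fatou's lemma and Lemma 2, its expectation is at most $W$.

It remains to show that, almost surely, distinct equilibria have distinct images under $U^\top$. For $s\in\mathbb R^m$, let $\operatorname{Sol}(s)$ be the solution set of the game over $K$ with cost vector $s$, anchored at $0$. Monotonicity gives
$$(s-s')^\top(x-x')\le0\qquad\text{for }x\in\operatorname{Sol}(s),\ x'\in\operatorname{Sol}(s').$$
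Along a line parallel to the $j$-th axis, the $j$-th coordinate of the solutions is thus nonincreasing. It is single-valued except at countably many points of the line. By Fubini's theorem, the set $\mathcal N$ of vectors $s$ with more than one solution is null. This fact is classical [23].

Now suppose that two equilibria have the same image $w$. In the notation of Lemma 2, put $v=w+\xi$. Then $c'-2Uv=c-2Uw\in\mathcal N$, and (4) gives $\xi=-r'(v)$. For almost every $c'$, the set $\{v:c'-2Uv\in\mathcal N\}$ is null in $\mathbb R^k$. So is its image under the Lipschitz map $-r'$. Since $\xi$ has a density, the event has probability zero. $\square$

**Example 1 (The exponent is optimal).** Let $1/\sigma$ be a positive integer. Two players each choose a point $(y_i,s_i)$ of
$$\{(y,y^2/2):\ y\in\sigma\mathbb Z\cap[0,1]\},$$
and player $i$ has unperturbed cost $s_i-y_1y_2$. After perturbation, this cost is $(1+\alpha_i)y_i^2/2+\beta_iy_i-y_1y_2$.

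With an absolute probability $p_0>0$, all four noise terms are at most $\sigma/5$ in absolute value. The real minimizer against an opponent playing $y$ is $(y-\beta_i)/(1+\alpha_i)$, which is then within $\sigma/2$ of $y$. So all $1+1/\sigma$ profiles with $y_1=y_2$ are equilibria.

Let the players play $k$ independent copies of this game. The expected number of equilibria is at least $p_0^k(1+1/\sigma)^k$. The linear forms $(y_1+y_2)/\sqrt2$, one for each copy, give a correction with $W=(1+2/(\sigma\sqrt\pi))^k$. Hence Theorem 1 is tight up to a factor $2^{O(k)}$.

### 4.3 Cut-and-Play with Anchored Cuts

A *value cut* [6] states that a player cannot do better than a best response to a given cost vector. CnP takes that vector from the equilibrium of the approximate game. Algorithm 1 takes it from an anchored game instead. Let $\Delta=\operatorname{diam}(U^\top O_0)$.

> **Algorithm 1: Cut-and-Play with anchored cuts**
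>
> **Data:** an SPG, a correction $U$, and a tolerance $0<\varepsilon\le\Delta^2$.
> **Result:** an $\varepsilon$-equilibrium.
>
> Set $h=\varepsilon/(5\Delta)$. For $t=0,1,2,\dots$:
> 1. Let $x_t$ be any equilibrium of the game over $O_t$, and set $w_t=U^\top x_t$.
> 2. Let $\tilde x_t$ be any $h^2$-solution of the game over $K$ anchored at $w_t$. Set $e_t=\|U^\top\tilde x_t-w_t\|$.
> 3. If $e_t\le2h$, return $\tilde x_t$.
> 4. Set $q=q_{w_t}(\tilde x_t)$. Obtain $O_{t+1}$ from $O_t$ by adding, for each player $i$, the cut $(q^i)^\top x^i\ge\min_{v\in\mathcal X^i}(q^i)^\top v$.

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 1 returns an $\varepsilon$-equilibrium. For any choices made in Steps 1 and 2, its expected number of iterations is at most*
$$1+11^k\,W\log_2\frac{5\Delta^2}{\varepsilon}.$$

*Proof.* The cuts are valid for the hulls, so $K\subseteq O_t$ for all $t$. By Lemma 1(iii.), the returned point has gap at most $h^2+4h\Delta\le\varepsilon$.

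Let $s<t$. Because of the cuts added at iteration $s$, the linear function with coefficients $q_{w_s}(\tilde x_s)$ has the same minimum over $O_t$ as over $K$. Hence $\tilde x_s$ is also an $h^2$-solution of the game over $O_t$ anchored at $w_s$. Lemma 1(ii.) gives $\|r_{O_t}(w_s)\|\ge e_s-h$. Since $r_{O_t}(w_t)=0$ and $r_{O_t}$ is $1$-Lipschitz,
$$\|w_t-w_s\|\ge e_s-h. \tag{5}$$
In particular, the anchors are more than $h$ apart in a bounded set, so the algorithm terminates.

Fix $a=2^jh$ with $j\ge1$, and consider the iterations $s$ with $a<e_s\le2a$. By (5), their anchors are more than $a/2$ apart. The balls of radius $a/4$ around these anchors are therefore disjoint. On each ball, Lemma 1 gives
$$\|r\|\le2a+h+a/4\le11a/4 .$$
By Lemma 2, the expected number of such iterations is at most $11^kW$.

Every iteration but the last has $2h<e_s\le\Delta$. So at most $\log_2(\Delta/h)$ values of $j$ occur. $\square$

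**Remark 1.** Theorem 2 counts iterations and cuts, not running time. Step 1 is a complementarity problem, as in [6], and Step 2 is a monotone variational inequality. The next section removes Step 1 and bounds the total time.

## 5 Computing All Equilibria

In this section the game is an RBG, and $M$, $c_0$ and $\sigma$ are rational. Each $K^i$ is a rational polytope whose vertices have encoding length at most $\nu$. We access it through a *best-response oracle*, which minimizes a rational linear function over $\mathcal X^i$ exactly, at unit cost. Let $L\ge3$ be an integer upper bound on $m$, $\operatorname{diam}K$, $\|M\|$, $\sigma$ and $1/\sigma$.

Exact computation needs a rational input. The algorithm therefore receives
$$\hat c=c_0+[\sigma\gamma]_\ell,$$
where $[\cdot]_\ell$ rounds each entry, up or down, to a multiple of $2^{-\ell}$. It does not receive $c_0$. Equilibria and gaps now refer to $\hat c$.

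**Theorem 3.** *In this setting, suppose that $S$ has at most $k\ge1$ negative eigenvalues. There is a deterministic algorithm that always returns the exact set of equilibria, together with one of minimum total cost. There is also a threshold $\ell_0$, polynomial in $m$, $\nu$ and $\log L$, such that for every $\ell\ge\ell_0$ the expected running time is at most*
$$36^k\Big(1+\frac{D_S}{\sigma}\Big)^k$$
*times a fixed polynomial in $\nu$, $\ell$, $\log L$ and the encoding length of $(M,c_0,\sigma)$.*

The output is a list of rational points, except on an event of exponentially small probability, where it may be a list of polytopes. By Example 1, the exponent of $1/\sigma$ is optimal for listing equilibria.

### 5.1 Subroutines

We use the following consequences of the ellipsoid method [14, Chapters 4–6]. Let a rational polytope be given by an exact linear optimization oracle and a bound on the encoding length of its vertices. In oracle-polynomial time, one can test membership and write a rational point of the polytope as a convex combination of vertices. Given an evaluation oracle for a convex function on the ambient space, one can also find a rational point of the polytope within $\eta$ of the minimum value, in time polynomial also in $\log(1/\eta)$.

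**Anchored games.** The function $x\mapsto\max_{x'\in K}q_w(x)^\top(x-x')$ is convex, because $S+2UU^\top\succeq0$. Its minimum over $K$ is zero, and evaluating it takes one best response per player. So $\eta$-solutions can be computed in polynomial time.

**Projections.** Let $P$ be the Euclidean projection onto $K$. For rational $z$, the point $P(z)$ is the projection of $z$ onto the affine hull of a face, so it has polynomial encoding length. We compute it exactly by approximate minimization followed by continued-fraction rounding.

**A rational correction.** If $S_-\ne0$, an approximate eigendecomposition gives a rational $U$, with $\operatorname{rank}S_-$ columns, such that $\|UU^\top-2S_-\|\le\theta$. We choose $\theta$ smaller than $\sigma/L$ and than the absolute value of every nonzero eigenvalue of $S$. This takes polynomially many bits. Projecting the columns onto the range of $S$ does not increase the error.

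On that range, $S+2S_-=S_++S_-$ has all eigenvalues above $\theta$. Hence $S+UU^\top\succeq0$, and $U$ is a correction. If $S_-=0$, we take a single column with $\|UU^\top\|\le\sigma/L$.

In both cases $\|U\|\le L$ and $D_U\le2D_S+\sigma$. We may assume that $U$ has exactly $k$ columns, since our bounds increase with $k$. By (3),
$$W\le2^k(1+D_S/\sigma)^k. \tag{6}$$

**Exhaustive search.** There is a polynomial $p=p(m,\nu)\ge m$ such that $K$ has at most $2^p$ faces, which can be listed in time $2^p$. The equilibrium set is the union, over the faces $F$, of the polytopes
$$\{x\in F:\ (\hat c+Mx)^\top(v'-v)\ge0\ \text{ for all vertices } v \text{ of } F \text{ and } v' \text{ of } K\}.$$
On such a polytope the total cost equals $(\hat c+Mx)^\top v$ for any vertex $v$ of $F$, so it is affine in $x$. After enlarging $p$, exhaustive search solves the whole problem in time $2^p$ times a polynomial in the input length.

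We fix
$$\rho=\frac{2^{-3p}}{10L^3},\qquad\tau=\rho^2,$$
and choose $\ell_0$ so that $\sqrt m\,2^{-\ell_0}\le\rho^{43}$. Thus $\|\hat c-c\|\le\rho^{43}$.

### 5.2 Certifying an Equilibrium

Below, $e_1,\dots,e_m$ are the coordinate vectors.

**Definition 4 (Certificate).** Let $x\in\mathbb R^m$, let $q=\hat c+Mx$, and let $\Pi$ be an orthogonal projector. The pair $(x,\Pi)$ is a *certificate* if the following hold for all $j$ and both signs:

(a.) $x\pm\tau\Pi e_j\in K$.

(b.) $x$ minimizes $(q\pm\tau(I-\Pi)e_j)^\top x'$ over $x'\in K$.

(c.) $\|\Pi M\Pi v\|\ge\tau\|\Pi v\|$ for all $v\in\mathbb R^m$.

These conditions can be checked in polynomial time, the last by a semidefiniteness test. Averaging the two signs shows that $x$ is an equilibrium. A certificate also excludes other equilibria with a nearby image, as we prove in Appendix A.

**Lemma 3.** *If $(x,\Pi)$ is a certificate and $x'$ is an equilibrium with $\|U^\top(x'-x)\|\le\tau^3$, then $x'=x$.*

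To find certificates we use the normal map [19],
$$\Psi(z)=P(z)-z-MP(z).$$
If $\Psi(z)=\hat c$, then $P(z)$ is an equilibrium. Given $\tilde x\in K$, the *Newton step* computes
$$\tilde z=\tilde x-\hat c-M\tilde x,\qquad \Pi e_j=\frac{P(\tilde z+\rho^7e_j)-P(\tilde z)}{\rho^7}\quad(j=1,\dots,m),$$
$$x^*=P\Big(\tilde z+(\Pi-I-M\Pi)^{-1}\big(\hat c-\Psi(\tilde z)\big)\Big).$$
It fails if the matrix is singular. Appendix B proves that it nearly always succeeds.

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-2^{-2p}$ on which $\|c-c_0\|\le L^2/\rho$ and the following holds. From every $\tilde x\in K$ with $\operatorname{gap}(\tilde x)\le\rho^{20}$, the Newton step produces a certificate $(x^*,\Pi)$ with $\|x^*-\tilde x\|\le2\rho^7$.*

### 5.3 Branching on the Anchor

The *radius* of a cube is the distance from its center to a corner.

> **Algorithm 2: Branching on the anchor**
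>
> **Data:** $\hat c$, $M$, $\sigma$, $\nu$, $L$, and the best-response oracles.
> **Result:** all equilibria.
>
> Run exhaustive search in parallel with the following steps, and return the first answer obtained.
> 1. Start with one cube of side $2L^2$ that contains $U^\top K$.
> 2. For each current cube, with center $w$ and radius $a$, compute an $(a^2/2)$-solution $\tilde x$ of the game over $K$ anchored at $w$. Discard the cube if $\|U^\top\tilde x-w\|>2a$.
> 3. If $a>\rho^{21}$, split each remaining cube into $2^k$ equal cubes and go to Step 2.
> 4. For each remaining cube, apply the Newton step to $\tilde x$. Check that $(x^*,\Pi)$ is a certificate and that $\|U^\top x^*-w\|\le\tau^3/2$.
> 5. If all checks succeed, return the points $x^*$. Otherwise wait for exhaustive search.

*Proof of Theorem 3.* *Correctness.* Let $x'$ be an equilibrium, and consider a current cube that contains $U^\top x'$. By Lemma 1, applied to the cost vector $\hat c$, the residual at its center has norm at most $a$. Hence $\|U^\top\tilde x-w\|\le2a$, and the cube is kept.

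So $U^\top x'$ lies in a cube that reaches Step 4. If the checks for that cube succeed, then
$$\|U^\top(x'-x^*)\|\le a+\tau^3/2\le\tau^3,$$
and Lemma 3 gives $x'=x^*$. Any list returned in Step 5 is therefore exactly the equilibrium set. Comparing its members gives one of minimum total cost.

*Number of cubes.* Every radius that occurs exceeds $\rho^{21}/2$, so $\|\hat c-c\|\operatorname{diam}K\le a^2/2$. Each $\tilde x$ is thus an $a^2$-solution for the unrounded cost vector $c$. Let $r$ be the residual for $c$. By Lemma 1, a cube that is kept lies in $\{\|r\|\le4a\}$.

Each cube has volume $(2a/\sqrt k)^k$, and $\omega_k\le(2\pi e/k)^{k/2}$. By Lemma 2, the expected number of cubes kept at one level is at most
$$W\omega_k(2\sqrt k)^k\le W\big(2\sqrt{2\pi e}\big)^k\le9^kW .$$
The expected number examined at the next level is at most $18^kW$. There are polynomially many levels.

*Running time.* By Lemma 1(iii.), every $\tilde x$ in Step 4 has gap at most $a^2+4aL^2\le\rho^{20}$. On $\mathcal G$, Lemma 4 gives a certificate with
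$$\|U^\top x^*-w\|\le2L\rho^7+2a\le\tau^3/2 .$$
So all checks succeed. On $\mathcal G$ the input also has polynomial length, and each cube takes polynomial time. By (6), this event contributes at most the claimed bound.

Outside $\mathcal G$, the time is at most $2^pQ$, where $Q$ is a polynomial in the input length. The Gaussian tail makes $\mathbb E\,Q^2$ polynomial. By the Cauchy–Schwarz inequality, this event contributes at most
$$2^p\big(2^{-2p}\,\mathbb E\,Q^2\big)^{1/2},$$
which is polynomial. $\square$

The vertices of $K^i$ belong to $\mathcal X^i$. Decomposing each $x^i$ into vertices therefore turns an equilibrium into explicit mixed strategies in polynomial time.

## 6 Applications

### 6.1 Integer Programming Games

Suppose each $\mathcal X^i$ is the set of mixed-integer points of a rational polytope. Its convex hull is a polytope whose vertices have polynomial encoding length, and a best response is a mixed-integer linear program. Theorem 3 gives the following.

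**Corollary 1.** *Consider a reciprocally bilinear integer programming game with rational data and nonempty bounded feasible sets, in which $S$ has at most $k\ge1$ negative eigenvalues. Perturb its linear costs as in Section 5. Then all equilibria, and a mixed equilibrium of maximum social welfare, can be computed exactly. The expected number of single-player mixed-integer programs solved, and the expected remaining time, are at most $36^k(1+D_S/\sigma)^k$ times a polynomial in the input length.*

In the two-player knapsack game of [6], $k$ is the number of items whose two interaction coefficients do not cancel.

Many players can also have small rank. Suppose they benefit from one another's use of $k$ resources, through the costs $-\sum_{j\ne i}(R^ix^i)^\top(R^jx^j)$ with $R^i\in\mathbb Q^{k\times m_i}$. Then $d^\top Md\ge-\|\sum_iR^id^i\|^2$, so $S$ has at most $k$ negative eigenvalues for every $n$. Arbitrary pairwise zero-sum interactions may be added.

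### 6.2 Bimatrix Games of Fixed Rank

Perturbing both payoff matrices independently would destroy the rank. We therefore add noise to every entry of one matrix and subtract it from the other.

**Corollary 2.** *Let $A,B\in[-1,1]^{N\times N}$ be rational, with $\operatorname{rank}(A+B)\le k$ and $k\ge1$. Let $\sigma\in(0,1]$ be rational. Let $\Gamma$ have independent $\mathcal N(0,\sigma^2)$ entries, and let $\hat\Gamma$ be $\Gamma$ rounded down to multiples of $2^{-\ell}$, where $\ell$ is at least a suitable polynomial in $N$ and $\log(1/\sigma)$. Then all Nash equilibria of $(A+\hat\Gamma,\,B-\hat\Gamma)$ can be computed exactly in expected time*
$$(CN/\sigma)^k$$
*times a fixed polynomial in $\ell$ and the encoding length of $(A,B,\sigma)$. Here $C$ is an absolute constant.*

The proof, in Appendix C, extracts a perturbation of the linear costs from the rows and columns of $\Gamma$.

**Remark 2 (Some restriction on the rank is needed).** Suppose the time in Corollary 2 were polynomial in $N$ and $1/\sigma$ uniformly in $k$. Taking $\sigma$ to be an inverse polynomial would give a randomized fully polynomial approximation scheme for all bimatrix games. By [8], every problem in PPAD would then have a randomized polynomial-time algorithm.

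## 7 Concluding Remarks

Anchored games give equilibrium search a way to discard regions, much as dual bounds do in optimization. Under random linear costs, the regions that cannot be discarded have small expected volume at every scale. This one estimate bounds the number of equilibria, the number of Cut-and-Play iterations, and the cost of exact equilibrium selection.

The bounds are exponential in $k$, so they do not explain the behavior of CnP on high-rank instances such as the knapsack benchmarks of [6]. They depend on the magnitude of $D/\sigma$, which can be large when integer variables have large ranges. They also require compact strategy sets. Whether non-existence of equilibria in unbounded games of fixed rank can be decided in smoothed polynomial time is a natural next question.

## A Proof of Lemma 3

Put $d=x'-x$ and $u=\|U^\top d\|^2$, and let $v=\pm\tau\Pi e_j$. Both $x+v$ and $x-v$ lie in $K$, and $x$ is an equilibrium, so $q^\top v=0$.

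The equilibrium condition for $x'$, tested at $x+v$, reads $(q+Md)^\top(d-v)\le0$. Therefore
$$q^\top d-v^\top Md\ \le\ -d^\top Md\ \le\ u .$$
Condition (b.) gives $q^\top d\ge\tau\|(I-\Pi)d\|_\infty$. Choosing $j$ and the sign to maximize $-v^\top Md$, we obtain
$$\tau\|(I-\Pi)d\|_\infty+\tau\|\Pi Md\|_\infty\le u .$$
So both $\|(I-\Pi)d\|$ and $\|\Pi Md\|$ are at most $Lu/\tau$. By condition (c.),
$$\tau\|\Pi d\|\le\|\Pi Md\|+L\|(I-\Pi)d\|\le2L^2u/\tau .$$
Hence $\|d\|\le3L^2u/\tau^2$. The hypothesis gives $u\le\tau^3L\|d\|$, so $\|d\|\le3L^3\tau\|d\|$. Since $3L^3\tau<1$, we conclude that $d=0$. $\square$

## B Proof of Lemma 4

**The pieces of $\Psi$.** For a nonempty face $F$ of $K$, including $K$ itself, let $N_F$ be its outer normal cone in $\mathbb R^m$. Let $\Pi_F$ be the orthogonal projector onto the linear space parallel to $F$. The polyhedra $Z_F=F+N_F$ cover $\mathbb R^m$.

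On $Z_F$, the map $P$ is affine with linear part $\Pi_F$. Thus $\Psi$ agrees there with an affine map $\Psi_F$ whose linear part $\Pi_F-I-M\Pi_F$ has norm at most $2L$. The image $C_F=\Psi(Z_F)$ is a convex polyhedron that does not depend on $c$.

**The event $\mathcal G$.** We first show that every closed convex set $C\subseteq\mathbb R^m$ and every $t>0$ satisfy
$$\Pr\big(\operatorname{dist}(c,\partial C)\le t\big)\le3m^{3/2}t/\sigma. \tag{7}$$

Let $C_t$ be the closed $t$-neighborhood of $C$, which is convex. Suppose that $c$ is within $t$ of a boundary point of $C$. Then $c\in C_t$. A unit outer normal at that boundary point has a coordinate of absolute value at least $1/\sqrt m$. So one of the $2m$ points $c\pm3\sqrt m\,t\,e_j$ lies outside $C_t$.

Fix $j$ and the sign, and condition on the other coordinates of $c$. By convexity, this event confines $c_j$ to an interval of length at most $3\sqrt m\,t$. The density of $c_j$ is at most $1/(\sigma\sqrt{2\pi})$, and a union bound proves (7).

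Let $\mathcal G$ be the event that $\|c-c_0\|\le L^2/\rho$ and $\operatorname{dist}(c,\partial C_F)>2\rho$ for all $F$. By Markov's inequality and (7), it fails with probability at most
$$\rho+2^p\cdot6L^3\rho\le2^{-2p}.$$
On $\mathcal G$, the closed ball of radius $\rho$ around $\hat c$ meets no boundary $\partial C_F$.

**Locating the piece.** Assume $\mathcal G$, and let $\operatorname{gap}(\tilde x)\le\rho^{20}$. The projection inequality $(\tilde z-P(\tilde z))^\top(\tilde x-P(\tilde z))\le0$ gives
$$\|\tilde x-P(\tilde z)\|^2\le(\hat c+M\tilde x)^\top(\tilde x-P(\tilde z))\le\rho^{20}.$$
Hence the vector $\delta=\Psi(\tilde z)-\hat c=(I-M)(P(\tilde z)-\tilde x)$ has norm at most $\rho^9$.

Choose $F$ with $\tilde z\in Z_F$. The ball of radius $\rho$ around $\hat c$ meets $C_F$ but not its boundary, so it lies in $C_F$. It follows that $\Psi_F$ is invertible. Put $z^*=\Psi_F^{-1}(\hat c)$. Since $\Psi_F$ is $2L$-Lipschitz and injective,
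$$Z_F\ \text{contains the ball of radius }\rho/(2L)\text{ around }z^*. \tag{8}$$

**Conditioning.** On $Z_F$ we have $\Pi_F\Psi(z)=-\Pi_FMP(z)$. So $\Pi_FMF$ contains a ball of radius $\rho$ in the range of $\Pi_F$. Since $\operatorname{diam}F\le L$,
$$\|\Pi_FM\Pi_Fv\|\ge\frac{2\rho}{L}\,\|\Pi_Fv\|\qquad\text{for all }v. \tag{9}$$

Put $d=\tilde z-z^*$, so that $\delta=-(I-\Pi_F)d-M\Pi_Fd$. Applying $\Pi_F$ and using (9) gives $\|\Pi_Fd\|\le L\rho^8/2$. Then $\|(I-\Pi_F)d\|\le\rho^9+L^2\rho^8/2$, and therefore $\|d\|\le\rho^7$.

**The certificate.** By (8), all points $\tilde z+\rho^7e_j$ lie in $Z_F$. The Newton step thus computes $\Pi=\Pi_F$ and $x^*=P(z^*)$. In particular,
$$\|x^*-\tilde x\|\le\rho^7+\rho^{10}\le2\rho^7 .$$
The equation $\Psi(z^*)=\hat c$ says that $q=\hat c+Mx^*$ equals $x^*-z^*$.

By (8), the points $z^*\pm\tau\Pi e_j$ lie in $Z_F$, and they project to $x^*\pm\tau\Pi e_j$. This proves (a.). The points $z^*\pm\tau(I-\Pi)e_j$ also lie in $Z_F$, and they project to $x^*$. This proves (b.). Finally, (9) implies (c.). $\square$

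## C Proof of Corollary 2

We treat the entries as costs, and describe a mixed strategy by its first $N-1$ probabilities. A game $(A',B')$ then becomes an RBG with linear costs
$$c^1_i=A'_{iN}-A'_{NN},\qquad c^2_j=B'_{Nj}-B'_{NN}.$$
The nonzero entries of $M$ are the second differences $A'_{ij}-A'_{iN}-A'_{Nj}+A'_{NN}$, and likewise for $B'$.

The matrix $S$ depends only on $A'+B'=A+B$. Its diagonal blocks vanish, and its off-diagonal block has rank at most $k$ and entries in $[-4,4]$. Hence $S$ has at most $k$ negative eigenvalues, and $D_S\le8\sqrt{2N}$. Best responses are trivial to compute. We run Algorithm 2 with the noise parameter $\sigma'=\sigma/(2\lceil\sqrt N\rceil)$.

**Splitting the noise.** Let $\alpha,\beta\in\mathbb R^N$ have last entry zero and all other entries independent $\mathcal N(0,\sigma'^2)$. The covariance of the matrix $\alpha\mathbf 1^\top+\mathbf 1\beta^\top$ has norm at most $2N\sigma'^2\le\sigma^2/2$. We may therefore write
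$$\Gamma=\Gamma'+\alpha\mathbf 1^\top+\mathbf 1\beta^\top,$$
where $\Gamma'$ is a centered Gaussian matrix, independent of $(\alpha,\beta)$, with covariance between $\sigma^2I/2$ and $\sigma^2I$.

Let hats denote rounding down. Replacing $(\alpha,\beta)$ by $(\hat\alpha,\hat\beta)$ shifts the conditional mean of $\Gamma$ by at most $2N2^{-\ell}$ in Frobenius norm. This changes the law of $\Gamma$ by at most $2N2^{-\ell}/\sigma$ in total variation. Rounding commutes with adding multiples of $2^{-\ell}$. So, for $\ell$ above a polynomial threshold, $\hat\Gamma$ can be coupled to agree with a matrix distributed as
$$\hat\Gamma'+\hat\alpha\mathbf 1^\top+\mathbf 1\hat\beta^\top, \tag{10}$$
except with probability $2^{-2p}$. By Markov's inequality, we also have $\|\Gamma'\|_F\le2^{2p}N$ except with probability $2^{-2p}$. As in the proof of Theorem 3, exhaustive search makes the contribution of both exceptional events polynomial.

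**Applying Theorem 3.** Take the perturbation (10), and condition on a matrix $\Gamma'$ with $\|\Gamma'\|_F\le2^{2p}N$. The terms in $\hat\alpha$ and $\hat\beta$ have zero second differences, so $M$ is now fixed. The linear costs equal a fixed rational vector plus the first $N-1$ entries of $\hat\alpha$ and of $-\hat\beta$.

This is the model of Section 5 with noise $\sigma'$. Moreover, $\log L$, and hence $\ell_0$, is polynomial in $N$ and $\log(1/\sigma)$, independently of $\ell$. Since $D_S/\sigma'=O(N/\sigma)$, Theorem 3 gives the claimed bound. $\square$
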